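# Cloning or Skipping: When Branched Denoising Yields Independent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarse-to-fine diffusion planners denoise a few trajectories and then branch them into a large population, which is meant to resemble independent draws from a mean-field law. We ask when it does. For exact scores, we show that the dependence between two clones is equivalent to the distance of the noised marginal from pure Gaussian noise at the moment of branching. Both are measured in Rényi divergence of order 1/2. The constants are universal, and the target distribution and dimension are arbitrary. The equivalence extends to every branching tree, with constants depending only on the family size. Thus a stretch of denoising can be shared without creating dependence only if it could have been skipped. In Bayesian terms, a posterior sample in a Gaussian channel is nearly independent of the signal if and only if the signal is undetectable up to a fixed shift. We also show that starting new agents from fresh Gaussians has an initialization error of at most five times the relative entropy of the branched population.

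## 1 Introduction

Generating a population with a diffusion model is expensive, because every member needs its own score evaluations. Mean-field chaos diffusion models [2] and the Mean-Field Diffuser of Li, Wang and Jin [1] reduce this cost by **branching**. A small group is denoised first, and each member spawns children at prescribed noise levels. The result is judged by its *chaotic entropy*, the per-agent relative entropy from a product law. The analysis in [1, App. E.4] charges each branching step $\mathcal O(N^{-1/2})$ per agent, where $N$ is the population size.

However, a child inherits its parent's history, and the two remain dependent even when the score is exact. This raises a basic question: **how much denoising can agents share and still come out independent?**

Three difficulties arise. **(C1)** Dependence can be invisible to single-agent observables. In high dimension, all their correlations can vanish while the inner product of two clones reveals their kinship. **(C2)** Rare pairs can dominate moments and mutual information, so neither characterizes near-independence. **(C3)** Dependence is translation invariant, so a comparison with pure noise must also find the center of that noise. The mean of the target may be far from the right center, or may not exist.

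Our contributions are as follows.

1. **Two-sided characterization** (C1–C3). Theorem 4.1 shows that clone dependence is equivalent to the error of replacing the shared state by pure noise, at the same noise level.
2. **Population threshold** (C1). Corollary 4.2 determines when a coarse-to-fine population of fixed family size is indistinguishable from independent agents.
3. **Bayesian equivalence** (C1, C2). Corollary 4.3 identifies independence of a posterior sample with impossibility of detection, for every prior.
4. **Entropy guarantee** (C3). Theorem 4.4 and Corollary 4.5 compare branching with Gaussian restarts in chaotic entropy, with constant 5.

## 2 Problem Setup

**Divergences.** We write $\gamma_m$ for $\mathcal N(m,I)$ and for its density, and $\gamma=\gamma_0$. Besides relative entropy $\mathrm{KL}$ and mutual information $I(\cdot\,;\cdot)$, we use
$$D_{1/2}(P\|Q)=-2\log\int\sqrt{dP\,dQ},\qquad D_2(P\|Q)=\log\int\frac{dP}{dQ}\,dP .$$
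They satisfy $D_{1/2}\le\mathrm{KL}\le D_2$. All three are additive over products and obey data processing.

**Exact Denoising.** Let $\mu$ be a probability measure on $\mathbb R^d$. In [1] it is the single-agent trajectory law, possibly tilted by the return. We index noise levels by the precision $s=\sigma^{-2}$ and set
$$Y_s=sX+B_s,\qquad X\sim\mu,$$
where $B$ is an independent Brownian motion. This process is Markov, and $Y_s/s\to X$. Up to deterministic changes of time and scale, it is the reverse SDE with exact score and exact initialization [3]. The normalized state $Y_s/\sqrt s$ has law
$$p_s=\mathbf{Law}(\sqrt s\,X+Z),\qquad Z\sim\gamma .$$

## 3 Cloning and Skipping

**Definition 3.1 (Branching Family).** Agent 1 runs the denoising process. Each agent $i\in\{2,\dots,n\}$ has a prescribed parent $\pi(i)<i$ and birth precision $s_i\in(0,\infty)$. It copies its parent's path up to $s_i$ and then continues with fresh randomness. We write $\nu^n$ for the joint law of the outputs $X_1,\dots,X_n$, and $S=\max_i s_i$ for the last birth.

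Every output has law $\mu$. A parent and a child born at $s$ produce two conditionally independent samples from $\mathbf{Law}(X\mid Y_s)$. We call them a **clone pair** and denote their law by $P_s$.

The schedule of [1], with $K$ branching steps of ratio $\mathfrak b$, gives independent families of size $n=\mathfrak b^K$. Its default is $n=16$.

One may also add Gaussian noise to a child and denoise it from the resulting higher noise level. Parent and child then form a clone pair at that level. Our lower bounds use only parent–child pairs, so they cover this variant too.

**Definition 3.2 (Skipping Error).**
$$\Delta(s)=\inf_{m\in\mathbb R^d}D_{1/2}(p_s\|\gamma_m).$$

This is the initialization error of omitting all denoising before $s$ and starting from pure noise around the best fixed center. The infimum is attained, because $\int\sqrt{p_s\gamma_m}$ is continuous in $m$ and vanishes at infinity. Hence $\Delta(s)>0$ unless $\mu$ is a point mass.

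## 4 Theoretical Analysis

We make no smoothness, log-concavity or log-Sobolev assumption on $\mu$. Proofs are in Appendix C.

**Dependence Created by Branching.** Our main result shows that one number governs the dependence within a family.

**Theorem 4.1 (Cloning–Skipping Equivalence).** *For every $d$, every probability measure $\mu$ on $\mathbb R^d$, and every branching family of $n\ge2$ agents with last birth at $S$,*
$$\frac{1}{102}\,\Delta(S)\;\le\;D_{1/2}(\nu^n\|\mu^{\otimes n})\;\le\;10\,n^3\,\Delta(S).$$

Both bounds hold whether the divergences are small or large. They also use the same precision $S$, so a sharp threshold for one quantity is a sharp threshold for the other. Combining them shows that if two clones are nearly independent, then so is any fixed number of clones.

**Corollary 4.2 (Population Threshold).** *Let $N$ agents form independent families of size $n\geq2$, each with last birth at $S$. Their joint law $\nu^N$ satisfies*
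$$\frac{N\Delta(S)}{102\,n}\le D_{1/2}(\nu^N\|\mu^{\otimes N})\le 10\,n^2N\Delta(S).$$
*For bounded $n$ and arbitrary sequences $(N,d,\mu,S)$, we have $\mathrm{TV}(\nu^N,\mu^{\otimes N})\to0$ if and only if $N\Delta(S)\to0$.*

The quantity $N\Delta(S)$ is the initialization error of deleting every coarse level and starting all $N$ agents from pure noise at $S$.

**Posterior Sampling and Detection.** The law $P_s$ is also the joint law of a signal and one posterior sample.

**Corollary 4.3 (Independence Equals Undetectability).** *Along any sequence $(d,\mu,s)$, and for each $a\in\{0,1\}$,*
$$\mathrm{TV}(P_s,\mu\otimes\mu)\to a\quad\Longleftrightarrow\quad\inf_m\mathrm{TV}(p_s,\gamma_m)\to a .$$

**Chaotic Entropy.** When dependence is measured by mutual information, a different argument gives a smaller constant and controls a stronger divergence.

**Theorem 4.4 (Entropy Bound).** *Let $\mu$ have finite second moment, and let $(X,X')\sim P_s$. There is $m\in\mathbb R^d$ with*
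$$D_2(\gamma_m\|p_s)\le5\,I(X;X').$$

Given any collection of independent families, define the **restart sampler** by starting each child's normalized state from an independent draw of $\gamma_{m_i}$. Birth times are unchanged, so it uses the same number of score evaluations. Let $\tilde\nu^N$ be its output law.

**Corollary 4.5 (Restarts Match Branching).** *If $\mu$ has finite second moment, the centers can be chosen so that*
$$\underbrace{D_2(\tilde\nu^N\|\mu^{\otimes N})}_{\text{restart, at output}}\le\underbrace{\sum_{\text{children }i}D_2(\gamma_{m_i}\|p_{s_i})}_{\text{restart, at birth}}\le5\,\underbrace{\mathrm{KL}(\nu^N\|\mu^{\otimes N})}_{\text{branching, at output}}.$$
*If the last step multiplies the population by $\mathfrak b$ at precision $S$, then*
$$\tfrac1N\mathrm{KL}(\nu^N\|\mu^{\otimes N})\ge\tfrac15(1-\mathfrak b^{-1})\,\Delta(S).$$

For a fixed nondegenerate target and a fixed branching level, the entropy cost of cloning per agent therefore stays positive as $N\to\infty$. In particular, the $\mathcal O(N^{-1/2})$ charge in [1] does not hold for exact cloning.

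Comparing only the outputs, and only in KL, is elementary. Restarting around a data point $X$ produces $\mathbf{Law}(X'\mid X)$, whose average divergence from $\mu$ is $I(X;X')$. Corollary 4.5 says that the restarted states are already accurate *at birth*. By data processing, this bound on the initialization error survives any later learned score, guidance or interaction.

## 5 Worked Examples

**Gaussian Targets.** Let $\mu=\mathcal N(0,\Sigma)$, with eigenvalues $\lambda_j$. Put $r_j=s\lambda_j/(1+s\lambda_j)$ and $\omega(v)=\log\frac{1+v}{2\sqrt v}$. For $n$ clones split at $s$, diagonalizing the covariance gives
$$\Delta(s)=\sum_j\omega(1+s\lambda_j),\qquad D_{1/2}(\nu^n\|\mu^{\otimes n})=\sum_j\big[\omega(1+(n-1)r_j)+(n-1)\,\omega(1-r_j)\big].$$
Since $\omega(1+x)\sim x^2/8$, independence for fixed $n$ requires exactly $s\|\Sigma\|_F\to0$. The ratio of the two quantities tends to $n(n-1)$ as $s\to0$. The upper constant in Theorem 4.1 must therefore grow at least quadratically in $n$.

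In contrast, Mehler's formula bounds the correlation of $f(X)$ and $f(X')$ by $\max_jr_j$, for every $f\in L^2(\mu)$. For $\Sigma=I_d$ and $d^{-1/2}\ll s\ll1$, all these correlations vanish, yet $P_s$ is asymptotically singular to $\mu\otimes\mu$. This is (C1).

**Two Modes.** Let $\mu$ have two atoms, of masses $1-\varepsilon$ and $\varepsilon<1/2$. As $s\to\infty$,
$$\Delta(s)\to-\log(1-\varepsilon),\qquad I(X;X')\to-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon).$$
The ratio $I/\Delta$ is unbounded as $\varepsilon\to0$. Thus KL cannot replace $D_{1/2}$ as the middle term of Theorem 4.1. This is (C2).

## 6 Conclusion

Branched denoising produces nearly independent agents precisely while the noised law is still close to pure noise. This holds for every target and dimension. In chaotic entropy, Gaussian restarts match any branching schedule up to a constant at the same cost.

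**Limitations.** (i) We analyze exact scores, product targets and prescribed genealogies. The learned interaction and drift correction of [1] are outside this model. (ii) The results concern the joint law. Branching can still help when only population averages matter, as the Gaussian example suggests and [4] demonstrates. (iii) We prove that good centers exist, but do not analyze their estimation from data.

**Future Work.** The best growth of the upper constant lies between $n^2$ and $n^3$, and the numerical constants are not optimized.

## Appendix A. Related Work

**Branching and Late Starts.** Gupta and Juneja [4] optimize splitting schedules for estimating a terminal law. Their criteria depend on covariances of single-sample observables, whereas ours concerns the full joint law. Biroli et al. [5] use cloned trajectories to locate when a sample commits to a class or a training point. Raya and Ambrogioni [6] propose a Gaussian late start. To our knowledge, no earlier work proves an equivalence between clone dependence and late initialization error.

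**Detection and Estimation.** It is a classical principle that impossibility of detection obstructs estimation. Li and Zadik [7] give quantitative forms for observables $f(X)$ in Gaussian channels. Such bounds control $\mathrm{Cov}(f(X),f(X'))$, which by Section 5 does not determine whether the pair is nearly independent. They also use posterior sampling from a pure-noise observation, an operation that we iterate in Appendix C.3.

Zheng and Wang [8, Theorem 2] compare Hellinger affinity with a reweighted second moment at half the signal amplitude. Lemma C.1 is an entropic variant of their reverse Hölder argument; they credit a related use of reverse hypercontractivity to Nagda and Wein. Their theorem concerns independent draws from a prior. Ours concerns posterior replicas and loses no amplitude.

**Functional Inequalities.** Dimension-free log-Sobolev stability [14], combined with our identity (7), bounds a squared Hellinger distance by clone information. Theorem 4.4 bounds the stronger, unbounded divergence $D_2$. The rotation in Appendix C.2 is the classical Kac–Bernstein device. The conditional copy used there is familiar from entropic sumset theory [15].

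## Appendix B. Background and Preliminaries

**(F1) Variational inequalities.** For probability measures $P,Q,R$ and $R$-integrable $\phi$,
$$\mathbb E_R\phi\le\mathrm{KL}(R\|P)+\log\mathbb E_Pe^{\phi},\qquad D_{1/2}(P\|Q)\le\mathrm{KL}(R\|P)+\mathrm{KL}(R\|Q).$$

**(F2) Reverse hypercontractivity [9].** Let $Tg(z)=\mathbb E\,g(z/2+\sqrt3Z/2)$. For nonzero $g\ge0$ in $L^1(\gamma)$,
$$\int (Tg)^{-1}d\gamma\le\Big(\int\sqrt g\,d\gamma\Big)^{-2}.$$

**(F3) Gaussian convexity [10, Theorem 1].** If $F$ is convex and $\int e^{\lambda F}d\gamma<\infty$ for all $\lambda>0$, then $\Phi(\lambda)=\lambda^{-1}\log\int e^{\lambda F}d\gamma$, with $\Phi(0)=\int F\,d\gamma$, is convex on $\mathbb R$.

**(F4) Log-Sobolev deficit.** For a density $q$ with finite second moment, entropy $h(q)$ and finite Fisher information $J(q)$, put
$$\mathfrak d(q)=h(q)-h(\gamma)+\tfrac12(J(q)-d).$$
For every $m$, this equals $\frac12\int|\nabla\log(q/\gamma_m)|^2q-\mathrm{KL}(q\|\gamma_m)$, so it is nonnegative [11].

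If $-\nabla^2\log q\succeq I$, then $q$ has Poincaré constant at most 1, and hence $\mathrm{Cov}(q)\preceq I$ [12]. For such $q$ with mean $\bar y$, [13, Theorem 1] gives
$$\mathfrak d(q)\ge\tfrac14\int|\nabla\log(q/\gamma_{\bar y})|^2q .$$

## Appendix C. Proofs

By rescaling $X$, we take the relevant precision to be 1. Write $p=p_1$, $P=P_1$ and $L=p/\gamma$. A clone pair and its shared state have joint law
$$\bar P(dx,dx',dy)=\mu(dx)\,\mu(dx')\,\frac{\gamma_x(y)\gamma_{x'}(y)}{p(y)}\,dy .$$
Thus $P$ has density $k(x,x')=\int\gamma_x\gamma_{x'}/p$ with respect to $\mu\otimes\mu$. We repeatedly use
$$\gamma_x\gamma_{x'}=e^{\langle x,x'\rangle}\,\gamma\,\gamma_{x+x'}.\tag{1}$$

In C.1–C.3, $\mu$ is compactly supported. Then $\log k$ is bounded on the support, and $\log L$ is convex and Lipschitz. Section C.4 removes this restriction.

### C.1 Two Lemmas

For a bounded random vector $V$, define
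$$c(V)=\inf_Y\big\{\mathrm{KL}(\mathbf{Law}(Y)\|\gamma)+\mathbb E\,\mathrm{KL}(\mathbf{Law}(Y-V\mid V)\|\gamma)\big\},$$
where $Y$ ranges over random vectors coupled with $V$. This is the cost of hiding $V$ in Gaussian noise.

**Lemma C.1 (Overlap Bound).** *For jointly distributed bounded $V,V'$,*
$$|\mathbb E\langle V,V'\rangle|\le4I(V;V')+2c(V)+2c(V').$$

*Proof.* Since $c(-V)=c(V)$, it suffices to bound $\mathbb E\langle V,V'\rangle$ from above. Let $\ell_v=\gamma_{v/2}/\gamma$. In $L^2(\gamma)$, we have $\langle\ell_v,\ell_{v'}\rangle=e^{\langle v,v'\rangle/4}$.

**Step 1: An optimal test function.** Maximize $\mathbb E\log\langle f,\ell_V\rangle-\|f\|^2/2$ over nonnegative $f\in L^2(\gamma)$. The objective is finite at $f=1$ and tends to $-\infty$ as $\|f\|\to\infty$. It is weakly upper semicontinuous on bounded sets by Fatou's lemma. So it has a maximizer $f\ne0$.

The function $\varphi(v)=\log\langle f,\ell_v\rangle$ is continuous. Put $w=\mathbb E[e^{-\varphi(V)}\ell_V]\ge0$. The derivative of the objective in the feasible direction $w-f$ is $\|w-f\|^2$. Hence $f=w$, and $\|f\|^2=\langle f,w\rangle=1$.

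**Step 2: Bounding $\varphi$.** Let $F=T(f^2)$, so that $\int F\,d\gamma=1$. Applying (F2) to $g=f(v/2+\cdot)^2$ gives $\int F^{-1}d\gamma_v\le e^{-2\varphi(v)}$. For any $Y$ of finite cost, (F1) gives
$$\mathbb E\log F(Y)\le\mathrm{KL}(\mathbf{Law}(Y)\|\gamma),$$
$$-\mathbb E\log F(Y)\le\mathbb E\,\mathrm{KL}(\mathbf{Law}(Y\mid V)\|\gamma_V)-2\,\mathbb E\varphi(V).$$
Adding and taking the infimum yields $2\,\mathbb E\varphi(V)\le c(V)$.

**Step 3: Decoupling.** Construct $f',\varphi'$ in the same way from $V'$. Under the product of the two marginals,
$$\mathbb E\,e^{\langle V,V'\rangle/4-\varphi(V)-\varphi'(V')}=\langle f,f'\rangle\le1 .$$
Under the joint law, (F1) therefore gives
$$\tfrac14\mathbb E\langle V,V'\rangle\le I(V;V')+\mathbb E\varphi(V)+\mathbb E\varphi'(V').$$
Step 2 completes the proof. ∎

**Lemma C.2 (Finding a Center).** *For every law $\rho$ on pairs with $\mathrm{KL}(\rho\|P)<\infty$,*
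$$\Delta(1)\le3\,\mathrm{KL}(\rho\|P)+\operatorname{tr}\mathrm{Cov}_\rho(X,X').$$

*Proof.* Translate $\mu$ and $\rho$ so that $\mathbb E_\rho(X+X')=0$. Then
$$\mathbb E_\rho\langle X,X'\rangle=\operatorname{tr}\mathrm{Cov}_\rho(X,X')-|\mathbb E_\rho X|^2\le\operatorname{tr}\mathrm{Cov}_\rho(X,X').$$
Put $\eta=\mathrm{KL}(\rho\|P)$. Extend $\rho$ by drawing $Y$ from its $\bar P$-conditional law given $(X,X')$. The extension has divergence $\eta$ from $\bar P$, so the law $r$ of $Y$ satisfies $\mathrm{KL}(r\|p)\le\eta$.

By (1), $\mathbb E_{\bar P}[e^{-\langle X,X'\rangle}L(Y)]=1$. Hence (F1) gives $\mathbb E_r\log L\le\eta+\mathbb E_\rho\langle X,X'\rangle$. Finally,
$$D_{1/2}(p\|\gamma)\le\mathrm{KL}(r\|p)+\mathrm{KL}(r\|\gamma)=2\,\mathrm{KL}(r\|p)+\mathbb E_r\log L\le3\eta+\mathbb E_\rho\langle X,X'\rangle.\qquad∎$$

### C.2 Proof of Theorem 4.1: Lower Bound

By data processing, it suffices to treat a last-born child and its parent. Let $D=D_{1/2}(P\|\mu\otimes\mu)$. We construct laws close to $P$ with small covariance and apply Lemma C.2.

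**Step 1: A symmetric law on two pairs.** Let $(X_1,X_1',X_2,X_2')$ have the law $\rho$ with density
$$e^{\beta}\prod_{i,j\in\{1,2\}}\sqrt{k(x_i,x_j')}$$
with respect to $\mu^{\otimes4}$, where $e^\beta$ is the normalizing factor. Two applications of Cauchy–Schwarz give $e^{-\beta}\ge(\iint\sqrt k\,d\mu\,d\mu)^4$. Thus $\beta\le2D$.

The law $\rho$ is invariant under exchanging $X_1$ with $X_2$, under exchanging $X_1'$ with $X_2'$, and under exchanging primed with unprimed variables. All four terms $\mathbb E_\rho\log k(X_i,X_j')$ are therefore equal, and
$$\mathrm{KL}(\rho\|P\otimes P)=\beta.\tag{2}$$

It follows that $I(X_1,X_1';X_2,X_2')\le\beta$. Also $I(X_1;X_1')=I(X_1;X_2')\le\beta$, because $X_1$ and $X_2'$ are independent under $P\otimes P$. Likewise $I(X_2;X_2')\le\beta$.

The sum of these three informations is the divergence of $\rho$ from the product of its four marginals. Regrouping that divergence gives
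$$I(X_1,X_2;X_1',X_2')\le3\beta.\tag{3}$$

Set $V=(X_1-X_2)/\sqrt2$ and $V'=(X_1'-X_2')/\sqrt2$. Exchanging $X_1'$ with $X_2'$ shows that $\mathbb E_\rho\langle V,V'\rangle=0$.

**Step 2: Hiding the differences.** Extend $\rho$ by drawing $(Y_1,Y_2)$ from its conditional law under $\bar P\otimes\bar P$. The divergence from $\bar P\otimes\bar P$ is still $\beta$.

Put $U=(Y_1-Y_2)/\sqrt2$ and $U_+=(Y_1+Y_2)/\sqrt2$, and define the sums $V_+,V_+'$ similarly. Let $r(u,u_+)$ and $r_+(u_+)$ be the densities of $(U,U_+)$ and $U_+$ under $\bar P\otimes\bar P$. Set
$$g(u,u_+)=\frac{r(u,u_+)}{\gamma(u)\,r_+(u_+)}.$$
Rotation invariance of the Gaussian and (1) give
$$\mathbb E_{\bar P\otimes\bar P}\big[e^{-\langle V,V'\rangle}g(U,U_+)\big]=\int\frac{\gamma_{v+v'}(u)\,\gamma_{v_+}(u_+)\,\gamma_{v_+'}(u_+)}{r_+(u_+)}\,du\,du_+\,d\mu^{\otimes4}=\int r_+=1 .$$
Under the extension of $\rho$, (F1) and Step 1 now give $\mathbb E\log g\le\beta$. Therefore
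$$\mathrm{KL}(\mathbf{Law}(U)\|\gamma)\le\mathrm{KL}(\mathbf{Law}(U,U_+)\|\gamma\otimes r_+)=\mathrm{KL}(\mathbf{Law}(U,U_+)\|r)+\mathbb E\log g\le2\beta .$$

Under $\bar P\otimes\bar P$, the vector $U-V$ is standard Gaussian and independent of $V$. The chain rule thus gives $\mathbb E\,\mathrm{KL}(\mathbf{Law}(U-V\mid V)\|\gamma)\le\beta$. Since $V$ and $V'$ have the same law,
$$c(V)=c(V')\le3\beta.\tag{4}$$

**Step 3: Conditioning on one pair.** Let $W=(X_2,X_2')$. Draw $\tilde X_1'$ from $\mathbf{Law}_\rho(X_1'\mid W)$, independently of $X_1$ given $W$. Then $\tilde V'=(\tilde X_1'-X_2')/\sqrt2$ has the law of $V'$. By the chain rule and (3),
$$I(V;\tilde V')\le I(X_1,X_2;\tilde X_1',X_2')=I(X_1,X_2;X_2')+I(X_2;X_1'\mid X_2')\le I(X_1,X_2;X_1',X_2')\le3\beta .$$
Lemma C.1 and (4) give $|\mathbb E\langle V,\tilde V'\rangle|\le24\beta$. Shifts by functions of $W$ do not change conditional covariances, so
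$$\mathbb E\operatorname{tr}\mathrm{Cov}(X_1,X_1'\mid W)=2\big(\mathbb E\langle V,V'\rangle-\mathbb E\langle V,\tilde V'\rangle\big)\le48\beta .$$

**Step 4: Assembly.** Let $\rho_W=\mathbf{Law}_\rho(X_1,X_1'\mid W)$. By (2), $\mathbb E\,\mathrm{KL}(\rho_W\|P)\le\beta$. Applying Lemma C.2 to $\rho_W$ and averaging gives
$$\Delta(1)\le3\beta+48\beta\le102\,D.\qquad∎$$

### C.3 Proof of Theorem 4.1: Upper Bound

Translating $\mu$ leaves $D_{1/2}(\nu^n\|\mu^{\otimes n})$ unchanged. It therefore suffices to bound it by $5n^3\delta$, where $\delta=2D_{1/2}(p\|\gamma)$.

**Step 1: The density of a family.** Cut $[0,1]$ at the birth precisions, and put $s_1=0$. A *cell* consists of an agent $i$ and one of the resulting intervals within $[s_i,1]$. On each interval, every agent's path uses exactly one cell, its own or an ancestor's.

Let $\xi$ collect the increments over all cells, each divided by the square root of its interval length. Let $h_i(x)$ equal $\sqrt{\text{length}}\cdot x$ on the cells used by agent $i$, and zero elsewhere. Then
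$$\langle h_i(x),\xi\rangle=\langle x,Y_1^i\rangle,\qquad|h_i(x)|=|x|,$$
where $Y^i$ is agent $i$'s path.

Let $L_t(y)=\int e^{\langle x,y\rangle-t|x|^2/2}\mu(dx)$, the density of $Y_t$ relative to $\mathcal N(0,tI)$. Given all earlier agents, a child draws its output from the posterior at its birth state. Its later increments are Brownian, with that output as drift. The law $\mathbf P$ of $(X_1,\dots,X_n,\xi)$ thus satisfies
$$\frac{d\mathbf P}{d(\mu^{\otimes n}\otimes\gamma)}=\frac{\prod_{i}e^{\langle h_i(x_i),\xi\rangle-|x_i|^2/2}}{\prod_{i\ge2}L_{s_i}(Y^i_{s_i})}.\tag{5}$$

Let $\mathbf Q$ draw $x\sim\mu^{\otimes n}$ and then $\xi\sim\gamma_{\sum_ih_i(x_i)}$. Completing the square gives
$$\frac{d\mathbf P}{d\mathbf Q}=\frac{\exp\sum_{i<j}\langle h_i(x_i),h_j(x_j)\rangle}{\prod_{i\ge2}L_{s_i}(Y^i_{s_i})}.\tag{6}$$
We will construct a law $\mathbf R$ close to both $\mathbf P$ and $\mathbf Q$.

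**Step 2: Negative moments.** Apply (F3) to $F=\log L$. Since $\Phi(1)=0$ and $\Phi(1/2)=-\delta/2$, convexity gives $\Phi(-t)\ge-\delta(1+t)$ for $t>0$. Equivalently,
$$\log\int L^{-t}d\gamma\le\delta\,t(1+t).$$

**Step 3: Removing one signal at a time.** Draw $\xi_0\sim\gamma$. For $j=1,\dots,n$, draw $X_j$ from
$$\mu(dx)\,e^{\langle h_j(x),\xi_{j-1}\rangle-|x|^2/2}\big/\Lambda_j(\xi_{j-1}),$$
where $\Lambda_j$ is the normalizer. Then put $H_j=h_j(X_j)$ and $\xi_j=\xi_{j-1}-H_j$. Under $\gamma$, each $\Lambda_j$ has the law of $L(Z)$.

By induction, $(X_1,\dots,X_j,\xi_j)$ has density $\prod_{i\le j}\Lambda_i(\xi_{i-1})^{-1}$ with respect to $\mu^{\otimes j}\otimes\gamma$. Let $e_j$ be its relative entropy, with $e_0=0$. Since $\mathrm{KL}(\mathbf{Law}(\xi_{j-1})\|\gamma)\le e_{j-1}$, Step 2 and (F1) give
$$e_j-e_{j-1}=-\mathbb E\log\Lambda_j(\xi_{j-1})\le\inf_{t>0}\frac{e_{j-1}+\delta t(1+t)}{t}=\delta+2\sqrt{\delta e_{j-1}}.$$
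Hence $e_j\le j^2\delta$.

Let $\mathbf R$ be the law of $(X_1,\dots,X_n,\xi_0)$. The change of variables $\xi_0=\xi_n+\sum_jH_j$ shows that $\mathrm{KL}(\mathbf R\|\mathbf Q)=e_n$.

**Step 4: Overlaps.** Put $G_j=H_1+\dots+H_{j-1}$. Taking $Y=\xi_0$ in the definition of $c$ gives $c(G_j)\le e_{j-1}$. Taking $Y=\xi_{j-1}$ gives $c(H_j)\le e_{j-1}+e_j$. Also $I(G_j;H_j)\le e_j$. By Lemma C.1,
$$-\mathbb E\langle G_j,H_j\rangle\le6e_j+4e_{j-1}.$$

**Step 5: Assembly.** Since $\xi_0\sim\gamma$, Jensen's inequality gives $\mathbb E_{\mathbf R}\log L_{s_i}(Y^i_{s_i})\le0$. By (6),
$$\mathrm{KL}(\mathbf R\|\mathbf P)\le e_n-\sum_{j=2}^n\mathbb E\langle G_j,H_j\rangle .$$
Data processing and (F1) now give, for $n\ge2$,
$$D_{1/2}(\nu^n\|\mu^{\otimes n})\le2e_n+\sum_{j=2}^n(6e_j+4e_{j-1})\le\Big(\tfrac{10}3n^3+3n^2+\tfrac53n-6\Big)\delta\le5n^3\delta.\qquad∎$$

### C.4 Proof of Theorem 4.1: Arbitrary Targets

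Let $A$ be a ball with $\mu(A)=1-\varepsilon>0$. Let $\mu_A$ be the conditioned law, and $\nu_A^n$ its family law.

Formula (5) holds for every $\mu$, and $L_t^\mu\ge(1-\varepsilon)L_t^{\mu_A}$. Hence the restriction of $\nu^n$ to $A^n$ is at most $\nu_A^n$. Since $\nu^n(A^n)\ge1-n\varepsilon$, we get $\mathrm{TV}(\nu^n,\nu_A^n)\le n\varepsilon$.

As $A$ increases to $\mathbb R^d$, the product laws and the noised marginals also converge in total variation. The affinity $\int\sqrt{dP\,dQ}$ is uniformly continuous in total variation. Thus both affinities in Theorem 4.1 converge, the one defining $\Delta$ uniformly in $m$. Their limits are positive, so both inequalities pass to the limit. ∎

### C.5 Proof of Theorem 4.4: Entropy Bound

Work under $\bar P$. Put
$$M=\tfrac12(X+X'),\qquad a(y)=\mathbb E[X\mid Y=y],\qquad\mathsf e=\mathbb E|X-a(Y)|^2 .$$
Differentiating $p$ gives $\nabla\log p=a(y)-y$ and $\nabla^2\log p=\mathrm{Cov}(X\mid Y=y)-I$. Conditional independence of the clones gives
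$$\mathbb E|M-a(Y)|^2=\tfrac14\mathbb E|X-X'|^2=\mathsf e/2 .$$

**Step 1: The shared state given both clones.** Define
$$\psi(u)=D_2(\gamma_u\|p),\qquad q_u=e^{-\psi(u)}\gamma_u^2/p .$$
Then $Y$ has conditional law $q_M$ given $(X,X')$, and $\log k(X,X')=\psi(M)-|X-X'|^2/4$. Hence $\mathbb E\psi(M)=I(X;X')+\mathsf e/2$. Moreover,
$$\nabla\log q_u(y)=2u-y-a(y),\qquad-\nabla^2\log q_u\succeq I .$$
Let $m(u)=\int a\,q_u$. The score of $q_u$ has mean zero, so $q_u$ has mean $\bar y(u)=2u-m(u)$.

**Step 2: Clone information as a sum of deficits.** Orthogonality of conditional expectations gives
$$J(p)=\mathbb E|Y-a(Y)|^2=d-\mathsf e,$$
$$\mathbb EJ(q_M)=\mathbb E\,\big|2(M-a(Y))-(Y-a(Y))\big|^2=d+\mathsf e .$$
All the entropies below are therefore finite, by the second-moment assumption and (F4). Taking expected logarithms in $k=\gamma_X(Y)\gamma_{X'}(Y)/(p(Y)q_M(Y))$ yields
$$I(X;X')=h(p)+\mathbb Eh(q_M)-2h(\gamma)=\mathfrak d(p)+\mathbb E\,\mathfrak d(q_M).\tag{7}$$
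Since $\nabla\log(q_u/\gamma_{\bar y(u)})=m(u)-a$, (F4) and (7) give
$$\mathbb E|a(Y)-m(M)|^2\le4\,I(X;X').\tag{8}$$

**Step 3: One gradient step.** We have $\nabla\psi(u)=2(u-m(u))$ and $\nabla^2\psi(u)=4\,\mathrm{Cov}(q_u)-2I\preceq2I$. Taylor's inequality gives
$$\psi(m(u))\le\psi(u)-|u-m(u)|^2 .$$
Since $m(M)=\mathbb E[a(Y)\mid X,X']$, orthogonality gives
$$\mathbb E|M-m(M)|^2=\mathsf e/2-\mathbb E|a(Y)-m(M)|^2 .$$
Combining these with Step 1 and (8),
$$\mathbb E\,\psi(m(M))\le I(X;X')+\mathbb E|a(Y)-m(M)|^2\le5\,I(X;X').$$
Some value of $m(M)$ satisfies the claimed bound. ∎

### C.6 Proofs of the Corollaries

The bounds in Corollary 4.2 follow by adding Theorem 4.1 over independent families. Its convergence statement and Corollary 4.3 follow from
$$1-e^{-D_{1/2}/2}\le\mathrm{TV}\le\sqrt{1-e^{-D_{1/2}}}.$$

For Corollary 4.5, order the agents so that parents precede children. Every marginal is $\mu$, so the chain rule gives
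$$\mathrm{KL}(\nu^N\|\mu^{\otimes N})=\sum_iI(X_i;X_1,\dots,X_{i-1})\ge\sum_{\text{children }i}I(X_i;X_{\pi(i)}).$$
Applying Theorem 4.4 to each term proves the second inequality. The first follows from additivity and data processing, since restarted agents are independent.

Finally, the last step creates $N(1-\mathfrak b^{-1})$ children. Each contributes at least $\Delta(S)$ to the middle sum, because $D_2\ge D_{1/2}$. ∎
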